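# An elementary proof of the asymptotic normality of the Bernstein copula density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janssen, Swanepoel and Veraverbeke derived a central limit theorem for the rank-based Bernstein estimator of a copula density from Stute's representation of the empirical copula. We give a short, self-contained proof without empirical process theory. The effect of the ranks is controlled by leaving out one observation and using the mean and variance of a uniform order statistic. The proof covers i.i.d. samples of size $n$ with continuous marginals, any order $m\to\infty$ with $m/n\to0$, and any bounded copula density that is continuous at the interior point considered. These conditions are weaker than the original ones. A separate argument removes the boundedness assumption.

*AMS subject classifications:* 62G07, 62G20.

*Keywords:* Asymptotic normality; Bernstein estimator; Copula density; Ranks.

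## 1. Introduction

The Bernstein estimator of a copula density needs no parametric model and depends on the data only through their ranks. Its limit law was obtained in [10,3] with the marginals treated as known. Janssen, Swanepoel and Veraverbeke [8] showed that the same law holds when the marginals are estimated. This note gives a simpler proof of their theorem.

We begin with the notation. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with continuous marginal distribution functions $F$ and $G$ and copula $C$. The pairs $(U_i,V_i)=(F(X_i),G(Y_i))$ then form a sample from $C$. Let $H_n$, $F_n$ and $G_n$ be the joint and marginal empirical distribution functions of the data, and let $F_n^{-1}(t)=\inf\{x:F_n(x)\ge t\}$, with $G_n^{-1}$ defined likewise. Put

$$C_n(s,t)=H_n\{F_n^{-1}(s),G_n^{-1}(t)\},\qquad P_{m,k}(u)=\binom mk u^k(1-u)^{m-k}.$$

The Bernstein estimator of order $m$ of the copula density $c$ is

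$$c_{m,n}(u,v)=\sum_{k=0}^m\sum_{\ell=0}^m C_n\Big(\frac km,\frac\ell m\Big)P'_{m,k}(u)P'_{m,\ell}(v).\tag{1}$$

The proof in [8], the only one we know for estimated marginals, inserts Stute's almost sure representation of $C_n$ [12] into (1). That representation is deep: its proof in [11] combines an exponential inequality for the oscillation modulus of the multivariate empirical process, the Bahadur–Kiefer theorem and laws of the iterated logarithm. The argument of [8] also uses Stirling's formula, a multivariate local limit theorem and fourth moment calculations. None of these is needed here. Apart from first and second moments, the proof of our theorem uses only Lindeberg's theorem and Parseval's identity.

Several of our devices are classical. The treatment of known marginals follows the outline of [10,3,8]. Splitting a bivariate rank statistic into linear terms and a remainder is standard [9], as are writing scores as combinations of indicators [7] and conditioning on one coordinate of the sample [2]. For kernel estimators, the negligible effect of ranks was shown in [4,6] under stronger smoothness assumptions. Our contribution is to combine these devices with the leave-one-out identity (8), which reduces the rank effect in (1) to a few moment bounds.

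Section 2 contains the theorem and its proof. Section 3, which that proof does not need, treats unbounded densities. The binomial facts that we use are proved in the Appendix.

## 2. Asymptotic normality with unknown marginals

**Theorem.** *Let $0<u,v<1$ and assume that*

*(C1) $m=m_n\to\infty$ and $m/n\to0$;*

*(C2) $C$ has a bounded density $c$ that is continuous at $(u,v)$.*

*Then, as $n\to\infty$,*

$$\Big(\frac nm\Big)^{1/2}\{c_{m,n}(u,v)-b_m(u,v)\}\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=\frac{c(u,v)}{4\pi\sqrt{u(1-u)v(1-v)}},$$

*where*

$$\begin{aligned}b_m(u,v)&=\sum_{k=0}^m\sum_{\ell=0}^m C\Big(\frac km,\frac\ell m\Big)P'_{m,k}(u)P'_{m,\ell}(v)\\&=m^2\sum_{k=0}^{m-1}\sum_{\ell=0}^{m-1}\Big\{\int_{k/m}^{(k+1)/m}\!\!\int_{\ell/m}^{(\ell+1)/m}c(x,y)\,dy\,dx\Big\}P_{m-1,k}(u)P_{m-1,\ell}(v).\end{aligned}\tag{2}$$

**Remark 1.** In [8] it is assumed that $m\to\infty$, that $m=o\{n^{1/2}(\log n)^{-1}(\log\log n)^{-1/2}\}$, and that $C$ has continuous second order partial derivatives on $[0,1]^2$. These assumptions imply (C1) and (C2) at every interior point, so the theorem of [8] is contained in the one above. As usual, $N(0,0)$ is the point mass at zero.

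**Proof.** Write $c_0=c(u,v)$, $M=\sup c$, $w_k=P'_{m,k}(u)$ and

$$f(x)=\sum_{k=0}^m w_k\,I(x\le k/m),\qquad 0<x\le1.$$

Let $g$ be the same function with $v$ in place of $u$. For other quantities, a star marks the counterpart in the second coordinate. Integrals are over $[0,1]$ unless indicated otherwise.

By the Lemma in the Appendix, $f$ is the probability density equal to $mP_{m-1,k}(u)$ on $(k/m,(k+1)/m]$, and

$$\sup f\le\sum_k|w_k|=O(m^{1/2}),\qquad \sum_k|w_k|\,|k/m-u|=1,\tag{3}$$

$$\int|x-u|f(x)\,dx\to0,\qquad m^{-1/2}\int f^2\to\{4\pi u(1-u)\}^{-1/2}.\tag{4}$$

By (C2), for each $\varepsilon>0$ there is an $L$ such that $|c(x,y)-c_0|\le\varepsilon+L(|x-u|+|y-v|)$ on the unit square. Hence, if $\phi_n,\psi_n\ge0$ have bounded integrals and both $\int|x-u|\phi_n(x)\,dx$ and $\int|y-v|\psi_n(y)\,dy$ tend to zero, then

$$\iint\phi_n(x)\psi_n(y)\,|c(x,y)-c_0|\,dx\,dy\to0.\tag{5}$$

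*Step 1: known marginals.* Let $Z_i=f(U_i)g(V_i)$ and $\bar Z=n^{-1}\sum_iZ_i$. The two expressions in (2) are $EZ_1$, computed from the two descriptions of $f$ and $g$. In particular, $0\le b_m\le M$.

Since $m^{-1/2}f^2\le O(1)f$, we may apply (5) to $\phi_n=m^{-1/2}f^2$ and $\psi_n=m^{-1/2}g^2$. With (4), this gives $m^{-1}\operatorname{Var}Z_1\to\sigma^2$. The centered i.i.d. variables $(nm)^{-1/2}(Z_i-b_m)$ are bounded by $O\{(m/n)^{1/2}\}=o(1)$, so Lindeberg's theorem yields

$$(n/m)^{1/2}(\bar Z-b_m)\xrightarrow{d}N(0,\sigma^2).\tag{6}$$

*Step 2: leaving out one observation.* Almost surely there are no ties, and $X_i$ and $U_i$ have the same rank $R_i$. With $r_k=\lceil nk/m\rceil$, we have $X_i\le F_n^{-1}(k/m)$ if and only if $R_i\le r_k$. Put

$$D_i=\sum_k w_k\,I(R_i\le r_k)-f(U_i).$$

Then (1) reads $c_{m,n}(u,v)=n^{-1}\sum_i\{f(U_i)+D_i\}\{g(V_i)+D_i^*\}$. Thus

$$c_{m,n}(u,v)-\bar Z=\underbrace{\frac1n\sum_iD_i\,g(V_i)}_{T}+\underbrace{\frac1n\sum_if(U_i)D_i^*}_{T^*}+\underbrace{\frac1n\sum_iD_iD_i^*}_{Q}.\tag{7}$$

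The vectors $(U_i,V_i,D_i,D_i^*)$ are identically distributed, so we consider $i=1$. Let $\xi_k$ be the $r_k$-th smallest of $U_2,\dots,U_n$, with $\xi_k=0$ if $r_k=0$ and $\xi_k=1$ if $r_k=n$. Almost surely, $R_1\le r_k$ if and only if $U_1\le\xi_k$. Therefore

$$D_1=\Delta(U_1),\qquad\text{where}\quad\Delta(x)=\sum_k w_k\{I(x\le\xi_k)-I(x\le k/m)\}.\tag{8}$$

The pair $(\Delta,\Delta^*)$ depends only on observations $2,\dots,n$, so it is independent of $(U_1,V_1)$.

The variable $\xi_k$ is $\mathrm{Beta}(r_k,n-r_k)$, or constant in the two extreme cases. It has mean $r_k/n$ and variance at most $1/(4n)$. For $n\ge2$, the distance $h_k=|\xi_k-k/m|$ therefore satisfies

$$Eh_k^2\le\frac1{4n}+\frac1{n^2}\le\frac1n.$$

The $k$-th term of $\Delta$ has absolute value $|w_k|$ on the interval between $k/m$ and $\xi_k$, and vanishes elsewhere. This interval has length $h_k$, and on it $|x-u|\le|k/m-u|+h_k$. Write $\|\Delta\|=\int|\Delta|$. By (3) and Minkowski's inequality,

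$$\sup|\Delta|\le\sum_k|w_k|=O(m^{1/2}),\qquad (E\|\Delta\|^2)^{1/2}\le n^{-1/2}\sum_k|w_k|=O\{(m/n)^{1/2}\},\tag{9}$$

$$E\int|x-u|\,|\Delta(x)|\,dx\le\sum_k|w_k|\Big(\frac{|k/m-u|}{n^{1/2}}+\frac1n\Big)=O(n^{-1/2}).\tag{10}$$

*Step 3: the rank effect is negligible.* By (6), (7) and symmetry, it suffices to show that $Q$ and $T$ are $o_P\{(m/n)^{1/2}\}$. Independence, the Cauchy–Schwarz inequality and (9) give

$$E|Q|\le E\iint|\Delta(x)\Delta^*(y)|\,c(x,y)\,dx\,dy\le M\,E(\|\Delta\|\,\|\Delta^*\|)=O(m/n).$$

For $T$, let $\gamma(x)=E\{g(V_1)\mid U_1=x\}=\int g(y)c(x,y)\,dy\le M$, and write

$$T=\frac1n\sum_iD_i\{g(V_i)-\gamma(U_i)\}+\frac1n\sum_iD_i\{\gamma(U_i)-c_0\}+\frac{c_0}n\sum_iD_i=T_1+T_2+T_3.$$

Given $U_1,\dots,U_n$, the $D_i$ are constants and the summands of $T_1$ are independent and centered. Using $D_1^2=O(m^{1/2})|D_1|$, $g^2=O(m^{1/2})g$ and $E|D_1|=E\|\Delta\|$, we obtain

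$$ET_1^2\le n^{-1}E\{D_1^2g^2(V_1)\}\le O(m/n)\,E\{|D_1|\gamma(U_1)\}=O\{(m/n)^{3/2}\}.\tag{11}$$

By (9) and (10), we may apply (5) to $\phi_n(x)=(n/m)^{1/2}E|\Delta(x)|$ and $\psi_n=g$. Since $\int g=1$, this gives

$$(n/m)^{1/2}E|T_2|\le\iint\phi_n(x)g(y)\,|c(x,y)-c_0|\,dx\,dy\to0.$$

Finally, exactly $r_k$ ranks are at most $r_k$, and $\sum_kw_kk/m=\int f=1$. Hence

$$\frac1n\sum_iD_i=\sum_kw_k\Big(\frac{r_k}n-\frac km\Big)-\frac1n\sum_i\{f(U_i)-1\}.$$

The first term on the right is $O(m^{1/2}/n)$. The second is centered, with variance at most $n^{-1}\int f^2=O(m^{1/2}/n)$. So $T_3=O_P(m^{1/4}n^{-1/2})$.

By (C1), each of $Q$, $T_1$, $T_2$ and $T_3$ is $o_P\{(m/n)^{1/2}\}$, and the proof is complete. ∎

**Remark 2.** If $c(u,v)>0$, the condition $m/n\to0$ cannot be weakened. Indeed, $c_{m,n}\ge0$ and $b_m\le M$. Along any subsequence on which $n/m$ is bounded, the normalized estimator is bounded below by a constant, so it has no nondegenerate normal limit.

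**Remark 3.** In dimension $d\ge3$ the proof becomes shorter. Assume the analogue of (C2), $m\to\infty$ and $m^{d/2}/n\to0$. Step 1 holds with norming $(n/m^{d/2})^{1/2}$ and variance $c(u_1,\dots,u_d)\prod_j\{4\pi u_j(1-u_j)\}^{-1/2}$. In the analogue of (7), the bounds (9) show that a term with one factor $D$ has mean absolute value $O\{(m/n)^{1/2}\}$. A term with several such factors has mean absolute value $O(m^{d/2}/n)$, as we see by bounding all but two of them by $O(m^{1/2})$. Both are negligible, so no splitting of $T$ is required.

## 3. Unbounded copula densities

It is noted in [8] that the theorem there also holds under the conditions of [11], which allow the density to be unbounded near the boundary. Those conditions make $c$ continuous on $(0,1)^2$, so they are covered by the following result.

**Proposition.** *Let $0<u,v<1$ and assume (C1). Suppose that the distribution $C$, restricted to some neighborhood of $(u,v)$, has a density $c$ that is continuous at $(u,v)$. Then the conclusion of the Theorem holds, with $b_m$ given by the first line of (2).*

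**Proof.** Step 2 and the bound for $T_3$ do not use (C2). We rederive the other estimates.

Given $0<\varepsilon<1$, choose $\delta>0$ so that $C$ has density $c$, with $|c-c_0|\le\varepsilon$, on $J\times J^*$, where $J=[u-2\delta,u+2\delta]$ and $J^*=[v-2\delta,v+2\delta]$. By (13) below and Hoeffding's inequality for the binomial distribution,

$$\tau:=\sum_{|k/m-u|>\delta}|w_k|\le\frac{2m\,e^{-2m\delta^2}}{u(1-u)}\to0.$$

Since $\sum_kw_k=0$, we have $f\le\tau$ outside $J$. If $|k/m-u|\le\delta$, the $k$-th term of $\Delta$ vanishes outside $J$ unless $h_k>\delta$. Hence

$$E\int_{J^c}|\Delta|\le\tau n^{-1/2}+\delta^{-1}\sum_k|w_k|\,Eh_k^2=o(n^{-1/2}).\tag{12}$$

The same statements hold for $g$ and $\Delta^*$.

Outside $J\times J^*$ we have $f(x)g(y)=o(m^{1/2})$ uniformly. Thus $b_m^2=o(m)$ and $EZ_1^2=\iint_{J\times J^*}f^2g^2c+o(m)$. By (4), $\limsup|m^{-1}\operatorname{Var}Z_1-\sigma^2|$ is at most a fixed multiple of $\varepsilon$. As $\varepsilon$ is arbitrary, (6) follows as before.

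Splitting the square in the same way, and using (9), (12) and the uniform marginals, we get

$$E|Q|\le(c_0+1)E(\|\Delta\|\,\|\Delta^*\|)+O(m^{1/2})\,o(n^{-1/2})=o\{(m/n)^{1/2}\}.$$

The function $\gamma(x)=E\{g(V_1)\mid U_1=x\}$ has a version that is $O(m^{1/2})$ everywhere and equals $\int_{J^*}g(y)c(x,y)\,dy+o(1)$ uniformly on $J$. Since $\int_{J^*}g\to1$, we have $|\gamma-c_0|\le\varepsilon+o(1)$ on $J$. Therefore

$$E|T_2|\le E\{|D_1|\,|\gamma(U_1)-c_0|\}\le\{\varepsilon+o(1)\}E\|\Delta\|+O(m^{1/2})\,o(n^{-1/2}).$$

By (9), and because $\varepsilon$ is arbitrary, both expectations on the left are $o\{(m/n)^{1/2}\}$. It follows that $E\{|D_1|\gamma(U_1)\}=O\{(m/n)^{1/2}\}$, so (11) remains valid. ∎

## Appendix

The facts below are known, and we prove them for completeness. For the last limit in (4) see [1], and for the use of Parseval's identity with such sums see [5].

**Lemma.** *Let $0<u<1$. Then $\sum_kw_k=0$, the function $f$ is the probability density equal to $mP_{m-1,k}(u)$ on $(k/m,(k+1)/m]$ for $0\le k<m$, and (3) and (4) hold as $m\to\infty$.*

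**Proof.** Put $a=u(1-u)$, and let $B_j$ be binomial with parameters $j$ and $u$. With the convention $P_{m-1,-1}=P_{m-1,m}=0$, differentiation gives

$$w_k=m\{P_{m-1,k-1}(u)-P_{m-1,k}(u)\}=\frac{k-mu}{a}P_{m,k}(u).\tag{13}$$

The first expression telescopes, which gives $\sum_kw_k=0$ and the values of $f$. Thus $f$ is the density of $(B_{m-1}+W)/m$, with $W$ uniform on $(0,1)$ and independent of $B_{m-1}$. Consequently $\int|x-u|f(x)\,dx\le\{(ma)^{1/2}+1\}/m\to0$.

The second expression gives (3), since

$$\sum_k|w_k|=\frac{E|B_m-mu|}{a}\le\Big(\frac ma\Big)^{1/2},\qquad\sum_k|w_k|\,\Big|\frac km-u\Big|=\frac{\operatorname{Var}B_m}{ma}=1.$$

Finally, $|1-u+ue^{it}|^2=1-4a\sin^2(t/2)$. Parseval's identity and the substitution $t=s/\sqrt m$ give

$$m^{-1/2}\int f^2=m^{1/2}\sum_kP_{m-1,k}^2(u)=\frac1{2\pi}\int_{-\pi\sqrt m}^{\pi\sqrt m}\Big\{1-4a\sin^2\frac{s}{2\sqrt m}\Big\}^{m-1}ds.$$

The integrand tends to $e^{-as^2}$. For $m\ge2$ it is at most $e^{-2as^2/\pi^2}$, because $|\sin(t/2)|\ge|t|/\pi$ on $[-\pi,\pi]$. By dominated convergence, the limit is $(4\pi a)^{-1/2}$. ∎

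## References

[1] G.J. Babu, A.J. Canty, Y.P. Chaubey, Application of Bernstein polynomials for smooth estimation of a distribution and density function, J. Statist. Plann. Inference 105 (2002) 377–392.

[2] P.K. Bhattacharya, Convergence of sample paths of normalized sums of induced order statistics, Ann. Statist. 2 (1974) 1034–1039.

[3] T. Bouezmarni, J.V.K. Rombouts, A. Taamouti, Asymptotic properties of the Bernstein density copula estimator for α-mixing data, J. Multivariate Anal. 101 (2010) 1–10.

[4] O.P. Faugeras, A quantile-copula approach to conditional density estimation, J. Multivariate Anal. 100 (2009) 2083–2099.

[5] I. Gavrea, M. Ivan, On a conjecture concerning the sum of the squared Bernstein polynomials, Appl. Math. Comput. 241 (2014) 70–74.

[6] G. Geenens, A. Charpentier, D. Paindaveine, Probit transformation for nonparametric kernel estimation of the copula density, Bernoulli 23 (2017) 1848–1873.

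[7] J. Hájek, Asymptotic normality of simple linear rank statistics under alternatives, Ann. Math. Statist. 39 (1968) 325–346.

[8] P. Janssen, J. Swanepoel, N. Veraverbeke, A note on the asymptotic behavior of the Bernstein estimator of the copula density, J. Multivariate Anal. 124 (2014) 480–487.

[9] F.H. Ruymgaart, G.R. Shorack, W.R. van Zwet, Asymptotic normality of nonparametric tests for independence, Ann. Math. Statist. 43 (1972) 1122–1135.

[10] A. Sancetta, S. Satchell, The Bernstein copula and its applications to modeling and approximations of multivariate distributions, Econometric Theory 20 (2004) 535–562.

[11] J. Segers, Asymptotics of empirical copula processes under non-restrictive smoothness assumptions, Bernoulli 18 (2012) 764–782.

[12] W. Stute, The oscillation behavior of empirical processes: the multivariate case, Ann. Probab. 12 (1984) 361–379.
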